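# TIGHT EXAMPLES FOR THE EXCESS-SCALING MAXIMUM FLOW ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The four excess-scaling algorithms of Ahuja, Orlin, and Tarjan find a maximum flow in time $O(nm+n^2\log U)$, $O(nm+n^2\log U/\log\log U)$, $O(nm+n^2(\log U)^{1/2})$, and $O(nm\log((n/m)(\log U)^{1/2}+2))$. This paper asks whether the terms containing $U$ are ever needed, even on sparse networks. It is shown that they are. Suppose that $m\ge 10n$, that $U\ge n^3$, and that the order of the arc lists is part of the input. Then the first two bounds are tight if $\log U\le n$, and the third is tight if $\log U\le n^2$. The fourth is tight if $\log U\le m$ and the dynamic trees are implemented as by Sleator and Tarjan. For $m=O(n)$, the worst-case number of nonsaturating pushes of the first three algorithms is determined to within a constant factor for every $U\ge n^3$; it reaches $\Theta(n^3)$. The main example makes the algorithm write new residual capacities on the same arcs at one scale after another.

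**Key words.** maximum flow, preflow algorithm, scaling, worst-case example, dynamic trees

**AMS subject classifications.** 68Q25, 68W40, 90C35

## 1. Introduction.

Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ arcs, a source $s$, and a sink $t$. Each arc $(v,w)$ has a nonnegative integer capacity $u(v,w)$, and its reverse is also an arc. The largest capacity is $U$. A *preflow* is a function $f$ on the arcs such that $f(v,w)=-f(w,v)\le u(v,w)$ and the *excess* $e(w)=\sum_v f(v,w)$ is nonnegative for $w\ne s$. A vertex other than $s$ and $t$ is *active* if its excess is positive. A preflow without active vertices is a *flow*, and the problem is to find a flow that maximizes $e(t)$. Logarithms are binary unless a base is shown.

Throughout the paper, $n$ is sufficiently large, $m$ is even, and

$$10n\le m\le n(n-1),\qquad U\ge n^3. \tag{1}$$

A network includes an ordering of the arcs out of each vertex. Our lower bounds hold however the algorithms break ties among vertices.

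The preflow method of Goldberg and Tarjan [8] takes $O(nm)$ time apart from its nonsaturating pushes. Ahuja and Orlin [2] limited these to $O(n^2\log U)$ by scaling the excesses. Ahuja, Orlin, and Tarjan [3] then gave three refinements, called stack, wave, and tree scaling. Asymptotically faster methods are now known [4], [10], [14]. Our subject is the behavior of these four classical algorithms.

Zadeh [16] and Galil [7] constructed worst cases for the older flow algorithms. Cheriyan and Maheshwari [5] did so for the main unscaled preflow rules, and Martel [9] gave $\Omega(nm)$ examples. The lack of tight examples for excess scaling was noted in [1]. We know of no earlier example on which any of the four algorithms takes more than $O(nm)$ time.

There is reason to doubt that the dependence on $U$ is real when the network is sparse. A scaling phase is expensive only if many vertices have excess of the current magnitude. The number of active vertices grows only when an arc is saturated, and the capacity of an arc is within a polynomial factor of the current magnitude for only $O(\log n)$ phases. Orlin and Gong [11] exploit this last fact. By adding contractions and slightly negative excesses to a variant of stack scaling, they obtain a time bound of $O(nm\log n/\log\log n)$. Do the unmodified algorithms also stop depending on $U$ at about this point, or can $O(n)$ arcs keep them busy at every scale?

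We show that $O(n)$ arcs can do so for $\Omega(n)$ scales. Section 2 reviews the algorithms. In § 3 we force $\Omega(n^2)$ pushes per phase on a sparse network, which settles the scaling and stack scaling bounds for $\log U\le n$. In § 4 we show that no other scaling factor improves the stack scaling bound if $\log U\le n^{1/2}$. In § 5 we show that the wave scaling bound is tight for $\log U\le n^2$, and that no other value of its parameter improves it if $\log U\le n$. In § 6 we treat tree scaling with Sleator–Tarjan trees, at all densities. Section 7 adds an upper bound independent of $U$ and collects the results, and § 8 describes their limits.

Several ingredients are borrowed. Paths of increasing length serve as a clock, as in [16]. The regeneration of small residual capacities by subtraction recalls the nonterminating example of Ford and Fulkerson [6]. Section 4 adapts the split-and-merge mechanism of [5], and § 6 uses the bit-reversal order familiar from [15].

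## 2. The algorithms.

We follow [3]. The *residual capacity* of $(v,w)$ is $u_f(v,w)=u(v,w)-f(v,w)$, and the arc is *saturated* if this is zero. A labeling $d$ is *valid* if $d(s)=n$, $d(t)=0$, and $d(v)\le d(w)+1$ on all unsaturated arcs. An unsaturated arc with $d(v)=d(w)+1$ is *eligible*. Initially the arcs out of $s$ are saturated and all other arcs, apart from their reverses, carry no flow. The initial label of a vertex is the smaller of its residual distance to $t$ and $n$ plus its residual distance to $s$.

Every active vertex has excess at most a bound $\Delta$. For an integer $k\ge2$, the first value of $\Delta$ is the least power of $k$ that is at least $U$. An excess is *large* if it exceeds $\Delta/k$, and *small* otherwise. A *phase* ends when no active vertex has large excess, and $\Delta$ is then divided by $k$.

A *push* along an eligible arc $(v,w)$ moves $\min\{e(v),u_f(v,w),\Delta-e(w)\}$ units, the last term being omitted if $w=t$. We call the push *truncated* if the last term is smaller than the other two. A *relabeling* of $v$ sets $d(v)$ to one more than the least label at the head of an unsaturated arc out of $v$. Each vertex scans its arc list once between relabelings. The four algorithms are as follows.

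*Scaling.* Always work on a large-excess vertex of smallest label. The standard choice of $k$ is two.

*Stack scaling.* Repeatedly *discharge* a large-excess vertex of highest label. A discharge of $v$ continues until $v$ is emptied or relabeled. If it is about to push into a vertex $w\ne t$ with $e(w)>\Delta/2$, it discharges $w$ recursively and then reexamines the arc. The standard choice is $k=\lceil\log U/\log\log U\rceil$.

*Wave scaling.* Here $k=2$, and there is a parameter $l\ge1$, whose standard value is $(\log U)^{1/2}$. A *wave* goes through the vertices in a topological order of the eligible arcs, discharging each active vertex that has not been relabeled in that wave. A phase performs waves while the total excess of the active vertices is at least $n\Delta/l$. It then discharges large-excess vertices in any order. (We take the test to precede each wave. This matters only for Theorem 3.3 and Corollary 5.3.)

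*Tree scaling.* This is wave scaling with some eligible arcs, each the first eligible arc on its list, stored in dynamic trees. A *tree push* moves one common amount across an arc $(v,w)$ and along the tree path from $w$ to its root. The path is updated by the operation *change-value*. The choice of $l$ made in [3] is $\max\{m/n,(n/m)\log U\}$.

The first three algorithms have the following properties. The first is a standard consequence of the scanning rule [8], and the others follow from the descriptions.

(P1) A push from $v$ uses the first eligible arc on the list of $v$. A vertex is relabeled only if it has no eligible arc.

(P2) No push enters an active vertex whose excess exceeds $\Delta/2$.

(P3) Outside waves, a push or relabeling is applied to $v$ only if $v$ has had large excess at some moment of the current phase and has been neither emptied nor relabeled since that moment.

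We use the following conventions to describe networks. A *link* is a pair of opposite arcs, each of capacity $U$. Any other arc that we introduce has a reverse of capacity zero. A *tail* is a directed path $t_r,\dots,t_1,t_0=t$ of arcs of capacity $U$, each first on its list. These arcs will never be saturated, so $d(t_i)=i$ throughout. Arcs whose positions are not specified come last on their lists.

We bring the number of vertices up to $n$ by adding vertices with a unit-capacity arc to $t$. We bring the number of arcs up to $m$ by adding pairs of arcs of capacity zero. These additions never carry flow.

To verify proposed initial labels, all less than $n$ except $d(s)$, it suffices to check that they are valid and give every vertex other than $s$ and $t$ an eligible arc. They are then the distances to $t$. We call the excess of an active vertex a *token*, and we say that a vertex is *raised* when a relabeling increases its label by exactly two.

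A *star* consists of a center joined by links to some leaves. The center also has an arc of capacity $U$ from $s$ and an arc of capacity one to $t$.

**LEMMA 2.1.** *Under any of the four algorithms, a star retains $U-1$ units of excess until each leaf has been relabeled at least $(n-2)/2$ times. A wave relabels at most one vertex of a star.*

*Proof.* The center starts with label one and the leaves with label two. The first push sends one unit to $t$. The other $U-1$ units then move as a single token, so no link is ever saturated. Hence the labels of the center and a leaf differ by at most one, and a relabeling adds at most two. The token can leave only by returning to $s$. At that time the center has label $n+1$, so each leaf has label at least $n$. In a wave, the token stops as soon as its vertex is relabeled. □

Consider a star on all vertices other than $s$ and $t$. At least $m-3n$ arcs leave its leaves, and each is scanned $\Omega(n)$ times. Thus every one of the algorithms can take $\Omega(nm)$ time, and we may concentrate on the other terms.

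## 3. A network that is hard at every scale.

Our first network keeps $q$ tokens alive. In each round, each token meets an arc of small residual capacity. The part that crosses this arc becomes a token for the next round, and the rest travels to $t$ along a long path.

The small residual capacities are prepared by one further token, the *setter*. It crosses $q$ arcs forward, loses a small amount, and crosses the same arcs backward. The amount lost is thereby copied onto all $q$ arcs. Only two arcs of the network belong to any particular round.

Suppose that $k^{10}\le U$ and $1\le q\le n/50$. Let

$$h=\lfloor n/10\rfloor,\qquad R=\min\{h,\lfloor(\log_kU)/10\rfloor\},\qquad \Delta_i=k^{2R+3-i}.$$

Then $\Delta_0\le k^{5R}\le U^{1/2}$. *Phase $i$* is the phase with $\Delta=\Delta_i$. For $1\le j\le R$, *round $j$* consists of phases $2j-1$ and $2j$. Put

$$\sigma_j=\Delta_{2j-1},\qquad \xi_j=\Delta_{2j},\qquad \lambda_j=h+j+1 .$$

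The network has two *sides*, numbered 0 and 1. In round $j$ the *working* side is side $j\bmod 2$. Each side has a path $p_0,\dots,p_h$, a vertex $c$, and $q$ *cells*. Each cell has seven vertices $a,b,a',b',g_1,g_2,g_3$. The cells of the two sides are paired, and a bar denotes the corresponding vertex on the other side.

Table 1 gives the adjacencies and the order of the arc lists. All pairs of vertices shown there are joined by links, except that $(a,b)$ has capacity $U$ and $(b,a)$ has capacity zero.

TABLE 1

| Vertex | Heads of its arcs, in order | Label before its side works in round $j$ |
|---|---|---|
| $p_0$ | $p_1$, then the exits | $j$ |
| $p_i$, $0<i<h$ | $p_{i+1},\ p_{i-1}$ | $j+i$ |
| $p_h$ | every $a$, then $c,\ p_{h-1}$, every $b'$ | $\lambda_j-1$ |
| $c$ | the spills, then every $b$, $p_h$, every $a'$ | $\lambda_j$ |
| $a$ | $b,\ a',\ \bar g_1,\ p_h$ | $\lambda_j$ |
| $b$ | $a,\ b',\ c,\ g_3$ | $\lambda_j+1$ |
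| $a'$ | $c,\ a$ | $\lambda_j+1$ |
| $b'$ | $p_h,\ b$ | $\lambda_j$ |
| $g_1$ | $g_2,\ \bar a$ | $\lambda_j$ |
| $g_2$ | $g_3,\ g_1$ | $\lambda_j+1$ |
| $g_3$ | $b,\ g_2$ | $\lambda_j+2$ |

There are two tails, with vertices $t_i$ and $t'_i$, each of length $\lambda_R+1$. For each round $j$, the working side has two more arcs:

- The *spill* of round $j$ is $(c,t'_{\lambda_j+1})$, with capacity $\xi_{j+1}$.
- The *exit* of round $j$ is $(p_0,t_{j+1})$, with capacity $(\sigma_j-\xi_{j+1})+q(\xi_j-\xi_{j+1})-\sigma_{j+2}$.

We want the initial labels to be those of Table 1, with $j=1$ on side 1 and $j=2$ on side 0. These labels are valid. The only vertices that lack an eligible arc are the two vertices $p_0$ and the $q$ vertices $g_1$ of side 1. Give each such vertex $v$ an arc of capacity $\Delta_0$ from $s$ and a *starting arc* to $t_{d(v)-1}$. The starting arc has capacity $\Delta_0-\sigma_1$ for $p_0$ on side 1, $\Delta_0-\sigma_2$ for $p_0$ on side 0, and $\Delta_0-\xi_1$ for each $g_1$. The initial labels are now as desired.

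Before padding, the network has $4h+14q+2R+10\le n$ vertices. After the vertices are padded, it has at most $6n$ arcs.

**LEMMA 3.1.** *Consider an execution on this network that satisfies* (P1)–(P3) *and performs no wave before round $j$, where $1\le j\le R+1$. At the start of phase $2j-1$ the following hold.*

(i) *Side $j\bmod2$ has the labels of Table 1 for $j$, and the other side has those for $j+1$. As exceptions, either vertex $p_0$ may already have been raised, and if $j=1$ so may the vertices $g_1$ of side 1.*

(ii) *Every arc $(a,b)$ has flow zero. The starting arcs and the spills and exits of earlier rounds are saturated. The other spills and exits have flow zero.*

(iii) *Outside the second tail there are exactly $q+2$ tokens. One, the setter, has size $\sigma_j$ and is at $p_0$ on side $j\bmod 2$. One has size $\sigma_{j+1}$ and is at $\bar p_0$. The others have size $\xi_j$ and are at the vertices $\bar a$, or at the vertices $g_1$ of side 1 if $j=1$.*

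*Moreover, each earlier round has made at least $qh$ nonsaturating pushes.*

*Proof.* We use induction on $j$, following each token along its route. Three observations apply to all the routes below.

First, a token crosses a link at most once in each direction. The sizes of the tokens of all rounds sum to less than $(q+1)\Delta_0$, and a tail carries at most $(q+2)\Delta_0<U$ units. Thus no arc of capacity $U$ is saturated.

Second, outside the second tail, a token that is pushed has size more than $\Delta/2$, and the vertices ahead of it hold either nothing or another such token. By (P2), it is pushed only into empty vertices or into $t$, so tokens do not merge and pushes are not truncated. The one exception is a push along a spill, which moves at most $\Delta/2$ units and so, by (P2), is not truncated either.

Third, every token that enters the first tail is large and reaches $t$ in the same phase. Flow in the second tail moves only toward $t$ and affects nothing else.

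No excess is large before phase 0. In that phase each initial token saturates its starting arc, which leaves the small tokens listed in (iii). Their vertices then have no eligible arc. By (P3) they can be relabeled once, which raises them, and nothing more. This proves the lemma for $j=1$.

Now assume the lemma for some $j\le R$, and write $\lambda=\lambda_j$.

*Phase $2j-1$.* Outside the second tail only the setter is large. By (P1), its route has four parts.

*Step 1: The ascent.* Vertex $p_0$ is raised, if this has not happened already, and passes the setter to $p_1$. When the setter reaches $p_i$, all neighbors of $p_i$ have label $j+i+1$. Thus $p_1,\dots,p_h$ are raised in turn, and $d(p_h)=\lambda+1$.

*Step 2: The forward pass.* Vertex $p_h$ passes the setter to the first vertex $a$ that still has label $\lambda$. The neighbors $b,a',\bar g_1,p_h$ of $a$ all have label $\lambda+1$. Hence $a$ is raised and sends $\sigma_j$ units to $b$. The first eligible arc of $b$ leads to $b'$. Both neighbors of $b'$ have label $\lambda+1$, so $b'$ is raised and returns the setter to $p_h$. This happens once in each cell, after which $p_h$ passes the setter to $c$.

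*Step 3: The backward pass.* The vertices linked to $c$, and the head of the spill of round $j$, all have label $\lambda+1$. Thus $c$ is raised. It saturates the spill, which reduces the setter to $\sigma_j-\xi_{j+1}\ge7\Delta/8$.

The setter goes to the first vertex $b$ that still has label $\lambda+1$. The neighbors $a,b',c,g_3$ of $b$ all have label $\lambda+2$. Hence $b$ is raised and sends the whole setter to $a$, which leaves

$$u_f(b,a)=\xi_{j+1}. \tag{2}$$

The first eligible arc of $a$ now leads to $a'$. Both neighbors of $a'$ have label $\lambda+2$, so $a'$ is raised and returns the setter to $c$. This happens once in each cell.

*Step 4: The descent.* The setter moves along $c,p_h,p_{h-1},\dots,p_0$ and through the exit of round $j$, without any relabeling. The exit is left with residual capacity $q(\xi_j-\xi_{j+1})-\sigma_{j+2}$.

Every vertex of the working side other than the vertices $g_1,g_2,g_3$ has now been raised exactly once.

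*Phase $2j$.* Outside the second tail, the large tokens are the $q$ tokens of size $\xi_j=\Delta$. Vertex $\bar a$ has label $\lambda+1$, while $\bar b$ and $\bar a'$ have label $\lambda+2$. Its first eligible arc therefore leads to $g_1$. (For $j=1$ the token is there already.) The token causes $g_1,g_2,g_3$ to be raised in turn, to $\lambda+2,\lambda+3,\lambda+4$, and reaches $b$, whose label is $\lambda+3$.

By (2), $b$ saturates $(b,a)$ and so places a token of size $\xi_{j+1}$ at $a$. This token is small, and by (P3) it stays there. The remainder, of size $\xi_j-\xi_{j+1}\ge3\Delta/4$, moves along $b,b',p_h,\dots,p_0$. No label on this last part of the route changes before the exit is saturated, so the order in which the $q$ tokens move is immaterial. Each makes $h$ nonsaturating pushes between $p_h$ and $p_0$.

The first $q-1$ tokens pass through the exit whole. The last saturates it, sending $\xi_j-\xi_{j+1}-\sigma_{j+2}\ge5\Delta/8$ units into the first tail and leaving $\sigma_{j+2}$ at $p_0$. This excess is small, and $p_0$ has no eligible arc. By (P3), $p_0$ may be raised but can do nothing else.

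Apart from this possible step, each vertex of the working side has been raised once, which gives the labels of Table 1 for $j+2$. Thus (i)–(iii) hold for $j+1$. □

Taking $q=\lfloor n/50\rfloor$ gives our main result.

**THEOREM 3.2.** *Assume* (1), *and let $k^{10}\le U$. There is a network on which the scaling and stack scaling algorithms with factor $k$ make $\Omega(n^2\min\{n,\log_kU\})$ nonsaturating pushes. The same holds for every selection rule that performs no waves and satisfies* (P1)–(P3).

With fewer cells, the same network stays below the threshold at which waves begin.

**THEOREM 3.3.** *Assume* (1), *and let $1\le l\le n/50$. There is a network on which the wave scaling algorithm with parameter $l$ makes $\Omega((n^2/l)\min\{n,\log U\})$ nonsaturating pushes.*

*Proof.* Take $k=2$ and $q=\lfloor n/(50l)\rfloor$. By Lemma 3.1, it suffices to show that the total excess is less than $n\Delta/l$ at the start of each phase up to phase $2R$, given that no wave has occurred earlier. At such a time there are $q+2$ tokens outside the second tail.

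We claim that the excesses in the second tail are sums of disjoint sets of the spilled amounts. These amounts are distinct powers of two, so those smaller than $\Delta$ sum to less than $\Delta$. A truncated push from $v$ to $w$ has $e(v)+e(w)>\Delta$. By (P2) it must therefore have $e(v)=\Delta$, and it merely exchanges the two excesses. Any other push in the tail moves a whole token. This proves the claim.

It follows that the second tail holds less than $2\Delta$ units. The total excess is thus less than $(q+4)\Delta<n\Delta/l$. □

## 4. Large scaling factors.

The bound on nonsaturating pushes proved in [3] for stack scaling is $O(kn^2+n^2\log_kU)$. Theorem 3.2 accounts for the second term. To see that a very large $k$ is no remedy, we must also account for the first.

**THEOREM 4.1.** *Assume* (1), *and let $k\ge16$. There is a network on which the stack scaling algorithm with factor $k$ makes $\Omega(n^2\min\{k,n^{1/2}\})$ nonsaturating pushes.*

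*Proof.* Let $D=\min\{\lfloor k/8\rfloor,\lfloor n^{1/2}/3\rfloor\}$. We use $\lfloor(n-2)/(6D^2)\rfloor$ copies of the following gadget, disjoint except for $s$ and $t$.

The gadget has two sides. Each side has a root $\rho$ and $D$ *legs*, which are paths of $D$ links starting at $\rho$. Each side also has $D-1$ *bridges*, which are paths of links $\rho,y,y',\bar\rho$ ending at the other root. An arc of capacity two, called a *rung*, leads from the tip of each leg on side 1 to the tip of each leg on side 0. A root lists its legs first and its own bridges next. A tip lists its rungs, or their reverses, first. Every other vertex lists its successor on its leg or bridge first. The gadget has at most $6D^2$ vertices.

Before round $j$, a leg vertex or root at depth $i$ will have label $j+i$ on the working side $j\bmod2$, and label $j+1+i$ on the other, *resting*, side. The vertices $y,y'$ will have labels $j,j+1$ on the bridges of the resting side, and $j+1,j+2$ on those of the working side. A token of size $2D$ will be at the working root. Each rung will have residual capacity two toward the resting side and zero in the other direction.

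To obtain this state for $j=1$, give each vertex of intended label one an arc of capacity two to $t$. Give it also an arc from $s$, of capacity $2D+2$ for the root and two for the others. Each of these vertices sends two units to $t$ before doing anything else.

All excesses will be even and at most $2D+2\le k/2$. Nothing happens until $\Delta=k$. In that phase every active vertex is large, no push is truncated, and no discharge is recursive. The algorithm therefore simply discharges an active vertex of highest label.

In round $j$ the working root is raised, and the token climbs the first leg, raising each vertex. At the tip it saturates all $D$ rungs and so divides into $D$ pieces. These descend the $D$ resting legs, in $D^2$ nonsaturating pushes. The resting root has a smaller label than any vertex of these legs, so it is not selected until all the pieces have merged there.

The token then crosses the first unused bridge, raising $y$ and $y'$, and climbs the next working leg. After the last leg no unused bridge remains. The token is then at the resting root, and the state is the one prescribed for round $j+1$.

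For $\lfloor n/2\rfloor$ rounds all labels stay below $n$ and all flows stay below $U$. Each round makes at least $D^3$ nonsaturating pushes in each of $\Omega(n/D^2)$ gadgets. □

**COROLLARY 4.2.** *Assume* (1) *and $\log U\le n^{1/2}$. For every $k\ge2$, the stack scaling algorithm makes $\Omega(n^2\log U/\log\log U)$ nonsaturating pushes in the worst case.*

*Proof.* Use Theorem 3.2 if $k<\log U$ and Theorem 4.1 otherwise. □

## 5. Networks that force many waves.

The analysis of wave scaling balances a term $(n^2/l)\log U$ against a term $n^2l$. We now realize the second term. Stars will keep the waves coming, while a separate part of the network makes the waves expensive.

Let $l\ge100$ and $\mu=\min\{l,n\}$. Take $\lceil3n/\mu\rceil$ stars with $\lfloor\mu/10\rfloor$ leaves each. They use at most $0.44n$ vertices. In the first phase $\Delta<2U\le3(U-1)$, so the stars hold at least $n\Delta/l$ units as long as they all retain their tokens. By Lemma 2.1, the first phase begins with at least

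$$\lfloor\mu/10\rfloor(n-2)/2\ \ge\ n\mu/25 \tag{3}$$

waves.

Let $T$ be an ordered rooted tree. The last child of its root is childless and is called the *spare*. Its other childless vertices, which we call the *leaves*, all have the same depth. A *pair* consists of two copies of $T$, one on side 0 and one on side 1. The tree edges are links, and a link joins the two roots. Some arcs of capacity one, again called *rungs*, lead from leaves on side 1 to leaves on side 0. Every leaf meets at least one rung.

We take $q$ identical pairs, having $N\ge2$ rungs altogether, and a number of rounds $R$, such that

$$q|T|\le n/8,\qquad R\le n/10,\qquad R|T|\le n\mu/25. \tag{4}$$

Each side has one *hub*, which is linked to the $q$ roots on that side. There is one tail, of length $R+2$. For $1\le j\le R+2$, *exit $j$* leads from the hub of side $(j+1)\bmod2$ to $t_j$. Its capacity is $N-1$ if $j\le2$, and $N$ otherwise. Each root on side 1 has an arc of capacity $RN/q+2$ from $s$ and a starting arc of capacity one to $t_1$.

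A root lists its children, then the other root of its pair, then its hub. A leaf lists its rungs, or their reverses, and then its parent. Any other tree vertex lists its children and then its parent. A hub lists its exits first.

In round $j$, side $j\bmod 2$ works and the other side rests. The labels before round $j$ will be

$$\begin{array}{lll}\text{working side:}& j+1+i\ \text{ at depth } i,& j+2\ \text{ at the hub};\\ \text{resting side:}& j+2+i\ \text{ at depth } i,& j+1\ \text{ at the hub}.\end{array} \tag{5}$$

For $j=1$ these are valid and give each vertex an eligible arc, so they are the initial labels. By (4), the construction uses fewer than $n$ vertices.

**LEMMA 5.1.** *Under the wave scaling or the tree scaling algorithm, the first $R|T|$ waves form $R$ rounds of $|T|$ waves each. In a round, the vertices of each working tree are raised in preorder, one per wave. In the wave after a leaf is raised, one unit crosses each of its rungs and travels through the resting tree to the hub.*

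*Proof.* These waves take place, by (3) and (4). The excess outside the stars totals at most $RN+2q<U/2\le\Delta/2$. Hence no push there is truncated and no discharge is recursive.

An arc becomes eligible only when its tail vertex is relabeled, and a wave processes vertices in topological order. Thus, in one wave, each unit of excess follows first eligible arcs until it reaches $t$ or a vertex with no eligible arc. In the latter case that vertex is relabeled and the unit stops. This is also true of tree scaling, since a tree push is a sequence of pushes along first eligible arcs.

We show by induction that the following state holds before round $j$.

- The labels are those of (5).
- Each rung has residual capacity one toward the resting side and zero in the other direction.
- The exits before exit $j$ are saturated, exit $j$ has residual capacity $N-1$, and later exits carry no flow.
- Each pair has one token. It is at the working root if $j=1$, and at the resting spare otherwise.
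- If $j>1$, the working hub holds one unit.

Consider the first wave of the round. If $j=1$, each token saturates its starting arc. If $j>1$, each token moves from the spare through the resting root to the working root. Also, if $j>1$, the unit at the working hub leaves by exit $j+1$. In either case exit $j+1$ now has residual capacity $N-1$. The vertices linked to a working root all have label $j+2$, so the root is raised.

In each later wave the token moves to the next vertex in preorder, returning toward the root as far as necessary. All neighbors of that vertex have labels one greater than its own, so it is raised.

Once a leaf has been raised, its rungs are eligible. The token saturates them in the next wave before it moves on, and it is large enough never to be used up. On the resting side, an arc back across a rung either is saturated or leads to a raised leaf, so it is not eligible. Nor is an arc to a child or to the raised working root. Each unit therefore travels to the resting hub within that wave.

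Exit $j$ accepts $N-1$ of the $N$ units. The last unit stays at the hub, in the wave that raises the spares, and the hub is raised to $j+3$. This gives the state prescribed for round $j+1$.

Finally, a token crosses any given link in alternating directions and never grows. Hence the flow on a link is at most twice $RN+2q$, which is less than $U$, and no link is saturated. □

**THEOREM 5.2.** *Assume* (1), *and let $l\ge100$. There is a network on which the wave scaling algorithm with parameter $l$ makes $\Omega(n^2\min\{n,l\})$ nonsaturating pushes.*

*Proof.* Let $h=\lfloor n/20\rfloor$. Let $T$ consist of a path of $h$ edges from the root, $h$ leaves attached to the far end, and the spare. Let the rungs form a perfect matching, and take $q=1$ and $R=\lfloor\mu/10\rfloor$. Then (4) holds, and at most $10n$ arcs are needed. By Lemma 5.1, each round sends $h$ units along the resting path in $h$ different waves. This takes at least $Rh^2$ nonsaturating pushes in all. □

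**COROLLARY 5.3.** *Assume* (1) *and $\log U\le n$. For every $l\ge1$, the wave scaling algorithm makes $\Omega(n^2(\log U)^{1/2})$ nonsaturating pushes in the worst case.*

*Proof.* Use Theorem 3.3 if $l<(\log U)^{1/2}$ and Theorem 5.2 otherwise. □

## 6. The cost of the dynamic trees.

Tree scaling performs only $O(nm)$ tree pushes [3]. Its bound can therefore be tight only if the tree operations themselves are expensive. We obtain such operations from the network of § 5 by changing $T$.

Call an implementation of dynamic trees *path-based* if it has the following properties. It classifies tree arcs as *solid* or *dashed*, with at most one solid arc entering any vertex. Making an arc solid takes at least constant time. A call of *change-value* takes at least constant time for each arc of its path that is dashed when the call begins. The implementations of Sleator and Tarjan [12], [13], which are the ones used in [3], are path-based.

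**THEOREM 6.1.** *Assume* (1). *There is a network on which the tree scaling algorithm, with the parameters chosen in* [3] *and any path-based implementation, takes time*

$$\Omega\bigl(nm\log\bigl((n/m)(\min\{m,\log U\})^{1/2}+2\bigr)\bigr).$$

*Proof.* We have $l=\max\{m/n,(n/m)\log U\}\ge(\log U)^{1/2}\ge100$, and $\mu\ge m/n$. Let $D=\max\{1,\lfloor m/(100n)\rfloor\}$. Let $\nu=2^H$ be the largest power of two with $D\nu\le\mu/40$. Then $\nu\ge2$, and

$$\nu>\frac{\mu}{80D}\ge\frac1{80}\Bigl(\frac nm\Bigr)^2\min\{m,\log U\}. \tag{6}$$

Below the root of $T$ we place $D$ complete binary trees, each with $\nu$ leaves, and then the spare. Number the leaves of each binary tree $0,\dots,\nu-1$ from left to right. Let $i^*$ be obtained by reversing the $H$ bits of $i$. In each pair, join leaf $i$ of every binary tree on side 1 by a rung to leaf $i^*$ of every binary tree on side 0. Since $i^{**}=i$, this pattern is the same from either side.

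Take $q=\lfloor n/(20D\nu)\rfloor$ and $R=\lfloor n/10\rfloor$. Since $|T|\le 5D\nu/2$, (4) holds. There are $qD^2\nu\le nD/20$ rungs, and at most $5n+nD/10\le m$ arcs are needed.

By Lemma 5.1, in one round each resting binary tree receives $D$ sequences of $\nu$ units, at most one unit per wave. The units of a sequence enter at leaves $0^*,1^*,\dots,(\nu-1)^*$, in this order.

Consider a vertex $x$ at depth $r<H$ in this binary tree. The path from leaf $i^*$ passes through $x$ exactly when $i$ lies in a certain residue class modulo $2^r$. The next bit of $i$ determines the child from which the path enters $x$. Hence successive units of the sequence enter $x$ from alternate children. Group these passages through $x$ into disjoint couples of consecutive passages. Over all $x$, a sequence yields $\nu H/2$ couples.

A unit crosses an arc either as the first arc of a tree push or on the path of a *change-value*. For each couple, at least one of the following cases occurs.

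*Case 1: One of its two arcs is crossed as the first arc of a tree push.* Charge the couple to that push.

*Case 2: One of its two arcs is dashed when the corresponding change-value begins.* Charge the couple to the time spent on that arc.

*Case 3: Each of its two arcs is solid when the corresponding change-value begins.* Both arcs enter $x$, so the second was made solid between the two calls. Charge the couple to that change.

Each of these costs is charged at most once. The running time is therefore $\Omega(RqD^2\nu H)=\Omega(n^2DH)=\Omega(nmH)$. The theorem follows from (6) and $H\ge1$. □

## 7. Matching upper bounds.

Our lower bounds on pushes stop growing at $n^3$. On sparse networks this is unavoidable. The usual proof of the $O(n^2m)$ bound [8] does not cover truncated pushes, so we supply one that does.

**LEMMA 7.1.** *Any execution satisfying* (P2) *makes $O(n^2m)$ nonsaturating pushes.*

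*Proof.* Labels remain below $2n$, and there are $O(nm)$ saturating pushes [8]. The proofs of these facts do not depend on the amounts pushed. Give an active vertex $v$ weight $2d(v)$ if $e(v)>\Delta/2$, and weight $d(v)+2n$ otherwise. Let $\Psi$ be the total weight, which is initially $O(n^2)$.

Reducing $\Delta$ does not increase $\Psi$. The relabelings increase it by $O(n^2)$ in all, and a saturating push increases it by at most $8n$. It remains to show that a nonsaturating push from $v$ to $w$ decreases $\Psi$ by at least one.

Suppose that the push empties $v$. If $w$ becomes active, it acquires a weight of the same form as that of $v$, with a smaller label. Otherwise the weight of $v$ disappears and the weight of $w$, if any, does not increase.

Suppose that the push is truncated. By (P2), we have $0<e(w)\le\Delta/2<e(v)$ beforehand. Afterward $e(w)=\Delta$ and $0<e(v)\le\Delta/2$. Thus $\Psi$ changes by $d(w)-d(v)=-1$. □

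**THEOREM 7.2.** *Assume* (1), *and give the parameters $k$ and $l$ their standard values.*

(a) *If $m=O(n)$, the worst-case numbers of nonsaturating pushes made by the scaling, stack scaling, and wave scaling algorithms are, respectively,*

$$\Theta\bigl(n^2\min\{n,\log U\}\bigr),\qquad \Theta\Bigl(n^2\min\Bigl\{n,\frac{\log U}{\log\log U}\Bigr\}\Bigr),\qquad \Theta\bigl(n^2\min\{n,(\log U)^{1/2}\}\bigr).$$

(b) *For every $m$ allowed by* (1), *the worst-case running times are as in Table 2.*

TABLE 2

| Algorithm | Worst-case time | Condition |
|---|---|---|
| Scaling | $\Theta(nm+n^2\log U)$ | $\log U\le n$ |
| Stack scaling | $\Theta(nm+n^2\log U/\log\log U)$ | $\log U\le n$ |
| Wave scaling | $\Theta(nm+n^2(\log U)^{1/2})$ | $\log U\le n^2$ |
| Tree scaling | $\Theta(nm\log((n/m)(\log U)^{1/2}+2))$ | $\log U\le m$, Sleator–Tarjan trees |

*Proof.* The upper bounds come from [2], from [3, §§ 3–5], and from Lemma 7.1. The lower bounds come from Theorems 3.2, 5.2, and 6.1, together with the $\Omega(nm)$ example following Lemma 2.1. □

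## 8. Remarks.

Capacities with $\Theta(n)$ bits suffice to make the scaling algorithm take $\Theta(n^3)$ time on a sparse network. On such networks the unscaled highest-label rule takes $O(n^{5/2})$ time [5], so scaling can lose a factor of $n^{1/2}$. Theorem 3.2 also shows that the bound of Orlin and Gong [11] cannot be recovered by analyzing stack scaling more carefully. The algorithm itself must be changed.

The examples concern the algorithms as specified in [2] and [3]. They depend on the order of the arc lists, and we have not analyzed them under random arc orders or global relabeling. They give no lower bound for preflow algorithms in general. Theorem 6.1 says nothing about dynamic tree structures that are not path-based.

Two ranges remain open. We have not determined the worst case for small $U$, where one path cannot carry the flow of a whole round. And when $m/n$ and $(\log U)/n$ are both unbounded, there is a gap for the scaling algorithm between $\Omega(n^3)$ and $O(n^2\min\{m,\log U\})$. Our setter needs a constant number of relabelings for each arc it prepares. Going beyond $n^3$ appears to require preparing many arcs per relabeling.
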